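\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Op}{O_{\prec}}
\newcommand{\lin}[1]{\langle #1\rangle}

\begin{document}

\title{\bf Minimal smoothness for inference in semiparametric formation models for directed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a directed network model with degree parameters, homophily parameters, a special regressor and noises whose unknown distributions may differ across dyads. Qu, Chen, Yan and Chen (2024) proved a high-dimensional central limit theorem for the degree parameters. It requires the covariate density to have more than $d+1$ derivatives, where $d$ counts the continuous covariates other than the special regressor. We determine how much smoothness is needed. If the noises are independent of the covariates, as in their theorem, none is. If the noises may depend on the other covariates, let $s$ be the H\"older smoothness, in those covariates alone, of the conditional density of the special regressor. We obtain simultaneous root-$n$ inference for the degree parameters when $s>d/4$, and inference at the parametric rate for the homophily parameters when $s>d/2$. Minimax lower bounds show that neither threshold can be lowered. No smoothness is assumed in the special regressor, in the noise distributions or in the law of the other covariates.
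\end{abstract}

\section{Introduction}

Directed networks record who names whom as a friend, who writes to whom, or which country exports to which. Two features recur in such data. Similar nodes link more often, which is called homophily, and some nodes send or receive far more links than others, which is called degree heterogeneity. A formation model separates the two by giving each node its own parameters and letting pairwise covariates act through a common coefficient.

Likelihood inference for such models was developed by Graham (2017), Yan et al.\ (2019) and Dzemski (2019) under logistic or normal noise. Gao (2020), Candelaria (2020) and Zeleneev (2026) relaxed the parametric structure, with attention to identification and to the homophily coefficient. Qu et al.\ (2024) obtained simultaneous inference for all degree parameters without specifying the noise distribution. Following Lewbel (2000), they divide the centered edge indicator by a kernel estimate of the conditional density $f(x|z)$ of a special regressor, and then apply least squares. Their main result, Theorem 3, is a high-dimensional Gaussian approximation for the degree estimators. Their Theorem 4 treats the homophily estimator.

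The kernel step is costly. With $n$ nodes, $d$ continuous components in $z$, bandwidth $h$ and a covariate density with $r$ derivatives, their condition (4.2) requires $nh^{2d+2}\to\infty$ and $nh^{2r}\to0$. Hence $r>d+1$, and their condition (4.3) gives the same restriction. It reappears in the paired-comparison theory of Song et al.\ (2026). This leads to the question: {\it how smooth must the covariate distribution be for inference at the usual rates to be possible?}

We answer it with two new estimators and a lower bound. The main estimator builds inverse density weights by a linear recursion that uses fresh dyads at each step. The recursion begins with fine bins in $x$ and large neighborhoods in $z$, and ends with coarse bins in $x$ and very small neighborhoods in $z$. The resulting weights are nearly unbiased against every monotone function of $x$. This suffices because each link probability is monotone in the special regressor. The second estimator is for noises independent of the covariates. It estimates the covariate index and then uses that index as the special regressor.

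Besides Qu et al.\ (2024), the closest work concerns functionals of independent and identically distributed data. Lewbel and Schennach (2007) and Holzmann and Meister (2024) estimate inverse density weighted expectations without kernel density estimates. The latter reach the parametric rate when the regression function has smoothness at least half its dimension. Here each dyad has its own, possibly discontinuous, regression function, so that route is closed. The threshold $d/2$ has the form found by Robins et al.\ (2008, 2009) for missing-data means when only the propensity is smooth. In our problem the weighted variable is continuous, its density is merely measurable in that variable, and $2n-1$ parameters are treated together.

Several of our tools are borrowed. Evaluating a Neumann series on independent samples is used by Agarwal et al.\ (2017). Trading resolution between variables goes back to Smolyak (1963) and is akin to multilevel Monte Carlo (Giles, 2008). Fitting two nuisance functions on separate folds follows Newey and Robins (2018), and deleting points of high leverage follows Dunagan and Vempala (2004). Our index estimator is a variant of the one studied by Balabdaoui et al.\ (2019). The lower bound uses mixtures as in Robins et al.\ (2009), factorized over the components of a geometric graph as in Shen et al.\ (2020) and Aronow and Lopatto (2026).

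Our contributions are the following. (1) In the model of Theorem 3 of Qu et al.\ (2024), we obtain the high-dimensional Gaussian approximation and its feasible version with no smoothness condition. (2) In their wider model with covariate-dependent noise, we replace joint smoothness $r>d+1$ by smoothness in $z$ alone of order $s>d/4$ for the degree parameters and $s>d/2$ for the homophily parameters. (3) We prove that both thresholds are sharp. (4) For identically distributed noises, the main estimator has asymptotic variances no larger than theirs.

Section 2 describes the model and Section 3 the estimators. Section 4 states the results, Section 5 gives applications and Section 6 concludes. All proofs are in the Supplementary Material that follows the references.

We use the following notation. A dyad is an ordered pair $e=(i,j)$ with $i\ne j$, and there are $N=n(n-1)$ of them. A \emph{line} is the set of dyads with a given sender or with a given receiver. For $y\in\R^N$, put
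\[
\lin{y}=n^{-1}\max_{\text{lines}}\Big|\sum_{e\in\text{line}}y_e\Big|.
\]
Absolute values and squares of vectors are taken entrywise. We write $[m]=\{1,\dots,m\}$, $\I(\cdot)$ for an indicator and $\preceq$ for the positive semidefinite order. The constant $C$ may change between appearances.

\section{Semiparametric network formation models}

For each dyad $e=(i,j)$ we observe a scalar special regressor $X_e$, covariates $Z_e\in\R^p$ with $p$ fixed, and the edge indicator
\begin{equation}\label{model}
A_e=\I(X_e+\mu_e>\varepsilon_e),\qquad \mu_e=\alpha_{0i}+\beta_{0j}+Z_e^\top\eta_0 .
\end{equation}
This is the model of Qu et al.\ (2024) with their normalization: the coefficient of $X_e$ is one and $\beta_{0n}=0$. The degree parameters form the vector $\theta_0=(\alpha_{01},\dots,\alpha_{0n},\beta_{01},\dots,\beta_{0,n-1})^\top$, and $\eta_0$ is the homophily parameter. Let $Z$ be the $N\times p$ matrix with rows $Z_e^\top$. Define $U$ by $(U\theta)_{(i,j)}=\alpha_i+\beta_j$, and put $V=U^\top U$.

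All parameters and distributions may change with $n$. The bounds below are expressed through one known sequence $\Lambda=\Lambda_n\ge2$ with $\Lambda=n^{o(1)}$. It may be constant, or it may grow logarithmically as in the regime discussed by Qu et al.\ (2024).

\section{Identification and estimation}

\subsection{Identification of parameters}

\noindent{\bf Condition (A1).} The $Z_e$ are independent and identically distributed, with support $\mathcal Z\subset[-\Lambda,\Lambda]^p$ and covariance $\Sigma_Z\succeq\Lambda^{-1}I_p$. Given $Z$, the $2N$ variables $X_e,\varepsilon_e$ are independent, and $X_e$ has density $f_e=f(\cdot|Z_e)$ on a known interval $\cX=(B_L,B_U)\ni0$. On this interval $\Lambda^{-1}\le f\le\Lambda$.

\medskip
\noindent{\bf Condition (A2).} Given $Z$, the noise $\varepsilon_e$ has mean zero and $\varepsilon_e-\mu_e\in[B_L,B_U]$. The function $F_e(u)=\Pp(\varepsilon_e<u\,|\,Z)$ satisfies $\int F_e(1-F_e)\ge\Lambda^{-1}$.

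\medskip
These conditions correspond to (C1), (C2), (C3$'$), (C4), (C5), the density bounds and the variance lower bounds of Qu et al.\ (2024). We make the independent sampling of covariates explicit. The law of $Z_e$ need not have a density, and $F_e$ may depend on $e$ and $Z$ in any way.

Let $p_e(x)=F_e(x+\mu_e)$ be the link probability at $X_e=x$. For $v\in[B_L,B_U]$ we have $\int_\cX\{\I(x>v)-\I(x>0)\}dx=-v$. Taking $v=\varepsilon_e-\mu_e$ and averaging gives the identity of Lewbel (2000),
\begin{equation}\label{lewbel}
\int_\cX\{p_e(x)-\I(x>0)\}\,dx=\mu_e .
\end{equation}
Thus $Y_e=\{A_e-\I(X_e>0)\}/f_e(X_e)$ has conditional mean $\mu_e$. This identifies $(\theta_0,\eta_0)$ whenever $(U,Z)$ has full column rank. Since $f$ is unknown, we need one of the next two conditions.

\medskip
\noindent{\bf Condition (A3).} There are fixed $s,d>0$ with the following properties. For every $h\in(0,1]$, the set $\mathcal Z$ meets at most $\Lambda h^{-d}$ cubes of the grid with side $h$. For every $x$, the function $f(x|\cdot)$ extends from $\mathcal Z$ to a function on $\R^p$ whose H\"older norm of order $s$ is at most $\Lambda$.

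\medskip
\noindent{\bf Condition (A3$'$).} The functions $F_e$ do not depend on $Z$. They may still depend on $e$.

\medskip
The H\"older bound means that the derivatives of order at most $k=\lceil s\rceil-1$ are bounded by $\Lambda$, and that those of order $k$ are $(s-k)$-H\"older with constant $\Lambda$. Covariates with finitely many values do not add to $d$. Condition (C6) of Qu et al.\ (2024) gives (A3) with $s=r$ when the continuous covariates have a density bounded below on a box. Their ratio estimator needs such a lower bound, and Song et al.\ (2026) state it. Condition (A3$'$) is their Condition (C3).

\subsection{Estimation methods}

\noindent{\bf The multiscale estimator.} Assume (A3). Fix $\delta\in(0,1/60]$ and set
\[
M=\lceil n^\delta\rceil,\quad J=\lceil\tfrac23\log_2N\rceil,\quad T=\lceil4\Lambda^2\log n\rceil,\quad \gamma=\frac1{2\Lambda},\quad h_\ell=\Big(\frac{2^\ell M^9}{N}\Big)^{1/d}.
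\]
At level $\ell\in[J]$, divide $\cX$ into $2^\ell$ equal bins and $\R^p$ into cubes of side $h_\ell$. Let $P_\ell$ replace a function by its average on each bin. For a signed measure $\nu$, let $P_\ell\nu$ equal $\nu(I)/|I|$ on the bin $I$.

\medskip
\emph{Step 1: trimming and splitting.} Consider a cube $\cC$ of level $\ell$, with center $z_\cC$, that contains $n_\cC$ of the $Z_e$. For these dyads let $\phi_e$ be the vector of monomials of degree less than $s$ in $(Z_e-z_\cC)/h_\ell$. Call a set $S$ of them regular if
\[
\phi_e^\top\Big(\sum_{k\in S}\phi_k\phi_k^\top+N^{-2}I\Big)^{-1}\phi_e\le M/n_\cC\qquad\text{for all }e\in S.
\]
The left side decreases as $S$ grows. Hence there is a largest regular set, and it is found by deleting violators one at a time. The \emph{core} of $\cC$ is this set if $n_\cC\ge2^\ell M^8$, and is empty otherwise. The set $\cR$ of \emph{retained} dyads consists of those that lie in a core at every level.

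Give each dyad three independent random labels: a batch $b$ uniform on $[M]$, an index $v$ uniform on the integers modulo 3, and a step $\tau=(\ell,t)\in[J]\times[T]$ with probability $\pi_\tau\propto(\ell t)^{-2}$. The dyads with the same $(b,v)$ form a \emph{fold}. The \emph{design} $\cD$ consists of $Z$ and all labels.

\medskip
\emph{Step 2: weights.} Fix a fold $\cF$ and $e\in\cR$. For a step $\tau=(\ell,t)$, let $\cC$ be the level-$\ell$ cube containing $Z_e$. Let $S$ be the set of dyads in its core that lie in $\cF$ and have step label $\tau$. With $\varpi_\tau=\pi_\tau/(3M)$, define
\[
a_{ek}=\phi_e^\top\Big(\sum_{k'\in S}\phi_{k'}\phi_{k'}^\top+\varpi_\tau N^{-2}I\Big)^{-1}\phi_k\quad(k\in S).
\]
Let $\widehat f_{e\tau}$ be the signed measure with mass $a_{ek}$ at $X_k$ for each $k\in S$. Start from the function $w=0$ on $\cX$. For $\ell=J,\dots,1$, and within each level for $t=T,\dots,1$, update
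\begin{equation}\label{recursion}
w\ \leftarrow\ w+\gamma\{1-P_\ell(w\widehat f_{e\tau})\}.
\end{equation}
Denote the final function by $\widehat w_e^{\cF}$.

\medskip
\emph{Step 3: working curves.} We use a nondecreasing function $\widehat G_e^\cF:\cX\to[0,1]$ as a control variate. The \emph{step curve} $\widehat G_e^\cF(x)=\I(x>0)$ suffices for all the theorems.

The \emph{fitted curve} serves to reduce the variance. Put $y_e=\widehat w_e^\cF(X_e)\{A_e-\I(X_e>0)\}$. Let $\widetilde\mu_e$ be the fitted values from the least squares regression of $3M\I(e\in\cF)y_e$ on $(U,Z)$ over $\cR$. With $K(x)=M(1-M|x|)_+$, define
\[
\widehat H(u)=\frac1{|\cF\cap\cR|}\sum_{k\in\cF\cap\cR}\Big\{y_kK(X_k+\widetilde\mu_k-u)+\int_0^\infty K(x+\widetilde\mu_k-u)\,dx\Big\}.
\]
Then $\widehat G_e^\cF(x)$ is $\sup_{u\le x+\widetilde\mu_e}\widehat H(u)$, truncated to $[0,1]$.

\medskip
\emph{Step 4: least squares.} For a retained dyad $e$ in fold $(b,v)$, take $\widehat w_e$ from fold $(b,v+1)$ and $\widehat G_e$ from fold $(b,v+2)$. Put
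\[
\widehat Y_e=\widehat w_e(X_e)\{A_e-\widehat G_e(X_e)\}+\int_\cX\{\widehat G_e(x)-\I(x>0)\}\,dx .
\]
The estimator $(\widehat\theta,\widehat\eta)$ is the least squares coefficient of $\widehat Y$ on $(U,Z)$ over $\cR$. Let $\widehat\xi_e$ be the residuals, set to zero outside $\cR$. We write $\widehat\eta=\sum_{e\in\cR}c_e\widehat Y_e$, where the vectors $c_e$ depend only on $Z$.

The idea behind \eqref{recursion} is as follows. The update is linear and uses new dyads each time, so the mean weight $\bar w$ obeys a deterministic recursion. Up to small powers of $n$, that recursion leaves an error $(2^\ell/N)^{s/d}$ in $P_\ell(1-\bar wf_e)$. The level-$\ell$ component of a monotone function has $L^1$ norm of order at most $2^{-\ell}$. For $s<d$ the product is largest at the coarsest level, where it is of order $N^{-s/d}$. This is below $n^{-1/2}$ when $s>d/4$ and below $N^{-1/2}$ when $s>d/2$.

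\medskip
\noindent{\bf The index estimator.} Assume (A3$'$), and write $W_e(\eta)=X_e+Z_e^\top\eta$ and $R=2p\Lambda^3$. Let $(\check G,\check\eta)$ minimize
\begin{equation}\label{loss}
\sum_e\Big[\{A_e-G(W_e(\eta))\}^2+\int_{\R\setminus\cX}\{G(x+Z_e^\top\eta)-\I(x>0)\}^2dx\Big].
\end{equation}
Here $\eta$ ranges over $N^{-1}\mathbb Z^p\cap[-\Lambda^2,\Lambda^2]^p$. The function $G$ ranges over the empirical distribution functions of $\lceil N^{1/3}\rceil$ points of $N^{-1}\mathbb Z\cap[-R,R]$, with repetitions allowed. Let $\check m$ be the mean of the distribution $\check G$. Let $\check f$ be the histogram density of the $W_e(\check\eta)$ on fixed bins of length $b_n=N^{-3/10}$. Define
\[
\check Y_e=\frac{A_e-\I\{W_e(\check\eta)>\check m\}}{\max\{\check f(W_e(\check\eta)),\Lambda^{-1}\}}-\check m,\qquad
\check\theta=V^{-1}U^\top\check Y,\qquad \check\xi=\check Y-U\check\theta .
\]

\section{Theoretical Results}

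We consider inference on $L\theta_0$ for a nonrandom matrix $L$.

\medskip
\noindent{\bf Condition (A4).} The matrix $L$ has at most $n^3$ rows, and each row satisfies $0<\|L_k\|_1\le\Lambda\|L_k\|_2$.

\medskip
This covers the sparse matrices in Condition (C8) of Qu et al.\ (2024). It also allows all out-degree parameters, in-degree parameters and pairwise differences to be treated at once.

Let $w_e^*=1/P_Jf_e$. For the step curve put $G_e^*(x)=\I(x>0)$. For the curve fitted on $\cF$ put $G_e^*(x)=H^*(x+\mu_e)$, where $H^*$ is the average of the convolutions $F_k*K$ over $k\in\cF\cap\cR$. Define
\begin{equation}\label{xi}
g_e^*=p_e-G_e^*,\qquad \xi_e=w_e^*(X_e)\{A_e-G_e^*(X_e)\}-\int_\cX w_e^*f_eg_e^*,
\end{equation}
and $\sigma_e^2=\E(\xi_e^2|\cD)$. Finally, let
\begin{equation}\label{Omega}
\Omega=V^{-1}U^\top\operatorname{diag}(\sigma_e^2)UV^{-1},\qquad
\widehat\Omega=V^{-1}U^\top\operatorname{diag}(\widehat\xi_e^{\,2})UV^{-1}.
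\end{equation}
Let $\Xi\sim\mathcal N(0,\Omega)$ given $\cD$. Let $\widehat\Xi\sim\mathcal N(0,\widehat\Omega)$ under $\Pp^*$, the probability given the data and labels.

\begin{theorem}\label{th:degree}
Suppose that Conditions (A1)--(A4) hold with $s>d/4$. Put $\varrho=\min(s/d,2/3)$ and take $\delta\le\min\{1/60,(\varrho-1/4)/4\}$. Then, with either working curve,
\begin{align}
\sup_B\big|\Pp\{L(\widehat\theta-\theta_0)\in B\,|\,\cD\}-\Pp(L\Xi\in B\,|\,\cD)\big|&=o_p(1),\label{GA1}\\
\sup_B\big|\Pp^*(L\widehat\Xi\in B)-\Pp(L\Xi\in B\,|\,\cD)\big|&=o_p(1),\label{GA2}
\end{align}
where $B$ ranges over all rectangles. Moreover, $\Lambda^{-4}\le\sigma_e^2\le\Lambda^2$.
\end{theorem}

The diagonal entries of $V^{-1}$ are of order $1/n$, so the rate is $n^{-1/2}$ when $\Lambda$ is constant. With three continuous covariates in $Z_e$, it is enough that $f(x|z)$ be Lipschitz in $z$. The kernel theory needs at least five derivatives of the joint density in that case.

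Under the independence assumption in Theorem 3 of Qu et al.\ (2024), smoothness can be dropped entirely.

\begin{theorem}\label{th:index}
Suppose that Conditions (A1), (A2), (A3$'$) and (A4) hold. Then there are nonrandom $\sigma_e^2\in[\Lambda^{-4},\Lambda^2]$ for which \eqref{GA1} and \eqref{GA2} hold without conditioning on $\cD$, with $(\check\theta,\check\xi)$ in place of $(\widehat\theta,\widehat\xi)$.
\end{theorem}

We next consider the homophily parameter. The noise in the weights can contribute to its asymptotic variance, so we estimate that variance from the batches. Put
\[
\widehat S_b=\sum_{e\in\cR\text{ in batch }b}c_e\widehat\xi_e,\qquad \widehat\Omega_\eta=\sum_{b=1}^M\widehat S_b\widehat S_b^\top .
\]

\begin{theorem}\label{th:eta}
Suppose that Conditions (A1)--(A3) hold with $s>d/2$, and take $\delta\le\min\{1/60,(\varrho-1/2)/4\}$. With either working curve, there are $\cD$-measurable matrices $\Omega_\eta$ such that
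\[
\Omega_\eta^{-1/2}(\widehat\eta-\eta_0)\xrightarrow{d}\mathcal N_p(0,I_p)\qquad\text{and}\qquad
\Omega_\eta^{-1/2}\widehat\Omega_\eta\Omega_\eta^{-1/2}\xrightarrow{p}I_p .
\]
With probability tending to one, the eigenvalues of $N\Omega_\eta$ lie between $(C\Lambda^C)^{-1}$ and $C\Lambda^C$.
\end{theorem}

The covariances in Qu et al.\ (2024) are built from the variance of $Y_e-\mu_e$ for the degree parameters, and from that of $Q_e=Y_e-\E(Y_e|X_e,Z)$ for the homophily parameters. The next result compares ours with these.

\begin{proposition}\label{pr:var}
Under the conditions of Theorem \ref{th:degree}, the following hold uniformly in $e$.

(i) With the step curve, $\sigma_e^2\le\Var(Y_e|Z)+o_p(1)$.

(ii) With the fitted curve, if all $F_e$ are equal, then $\sigma_e^2\le\E(Q_e^2|Z)+o_p(1)$. Under the conditions of Theorem \ref{th:eta} we then also have
\[
N\Omega_\eta\preceq\Sigma_Z^{-1}\Big\{\frac1N\sum_e\E(Q_e^2|Z)(Z_e-\E Z_e)(Z_e-\E Z_e)^\top\Big\}\Sigma_Z^{-1}+o_p(1)I_p .
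\]
\end{proposition}

Since $\Var(Y_e|Z)=\E(Q_e^2|Z)+\Var\{\E(Y_e|X_e,Z)|Z\}$, the fitted curve removes one component of the variance of the kernel-based degree estimator.

We now show that the two thresholds are sharp. Let $d=p$ be a positive integer. Let $\mathcal P_n(s)$ be the class of laws that satisfy (A1)--(A3) with $\Lambda=\max(12,3^d)$, $\cX=(-1,1)$ and $Z_e$ uniform on $[0,1]^d$.

\begin{theorem}\label{th:lower}
There is $c=c(s,d)>0$ such that, for all large $n$,
\begin{align*}
\inf_{\widetilde\alpha}\sup_{\mathcal P_n(s)}\Pp\big(|\widetilde\alpha-\alpha_{01}|\ge cn^{-3s/(2s+d)}\big)&\ge1/4\qquad\text{if }s<d/4,\\
\inf_{\widetilde\eta}\sup_{\mathcal P_n(s)}\Pp\big(\|\widetilde\eta-\eta_0\|_\infty\ge cn^{-4s/(2s+d)}\big)&\ge1/4\qquad\text{if }s<d/2,
\end{align*}
where the infima are over all estimators.
\end{theorem}

The first exponent is below $1/2$ exactly when $s<d/4$, and the second is below $1$ exactly when $s<d/2$. In the construction, $f$ is affine in $x$ and the noise densities are polynomials on their supports. Smoothness in $x$ and knowledge of the law of $Z_e$ therefore cannot lower the thresholds. The first bound uses the freedom of one sender to have its own noise distribution.

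\section{Applications}

Let $\widehat s_k^2=L_k\widehat\Omega L_k^\top$, and let $\widehat c_\nu$ be the $(1-\nu)$-quantile of $\max_k|L_k\widehat\Xi|/\widehat s_k$ under $\Pp^*$.

\begin{corollary}\label{cor}
Under the conditions of Theorem \ref{th:degree}, for each $\nu\in(0,1)$,
\[
\Pp\big(|L_k(\widehat\theta-\theta_0)|\le\widehat c_\nu\widehat s_k\text{ for all }k\big)\to1-\nu .
\]
The same holds for the index estimator under the conditions of Theorem \ref{th:index}.
\end{corollary}

This addresses the three problems considered by Qu et al.\ (2024). To test for sparse signals, let $L$ select the coordinates of interest and reject when some interval excludes zero. For support recovery, report the coordinates whose intervals exclude zero. With asymptotic probability at least $1-\nu$, this set contains no null coordinate and contains every coordinate exceeding $2\widehat c_\nu\widehat s_k$ in absolute value. To test for degree heterogeneity in a group of nodes, let the rows of $L$ be all pairwise differences within the group.

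\section{Conclusions}

Simultaneous inference on the degree parameters needs no smoothness when the noises are independent of the covariates. When they may depend on the covariates, the critical smoothness is $d/4$ for the degree parameters and $d/2$ for the homophily parameters.

Some questions remain. We have not treated the boundary values of $s$, the exact rates below the thresholds, or inference on $\eta_0$ under (A3$'$) alone. The estimators use $\cX$ and $\Lambda$, and the multiscale estimator also uses $(s,d)$. We require $\Lambda=n^{o(1)}$, whereas the rate conditions of Qu et al.\ (2024) formally permit some polynomial growth of their bounds. Covariates that are dependent across dyads are not covered. Finally, our tuning is chosen for the proofs, and we make no claim about performance in small networks.

\section*{References}
{\small
\begin{description}\itemsep0pt
\item Agarwal, N., Bullins, B. and Hazan, E. (2017). Second-order stochastic optimization for machine learning in linear time. {\it J. Mach. Learn. Res.} 18(116), 1--40.
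\item Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
\item Balabdaoui, F., Durot, C. and Jankowski, H. (2019). Least squares estimation in the monotone single index model. {\it Bernoulli} 25, 3276--3310.
\item Candelaria, L. E. (2020). A semiparametric network formation model with unobserved linear heterogeneity. arXiv:2007.05403.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. {\it Ann. Probab.} 45, 2309--2352.
\item Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. {\it Ann. Statist.} 50, 2562--2586.
\item Dunagan, J. and Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. {\it J. Comput. System Sci.} 68, 335--373.
\item Dzemski, A. (2019). An empirical model of dyadic link formation in a network with unobserved heterogeneity. {\it Rev. Econ. Stat.} 101, 763--776.
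\item Gao, W. Y. (2020). Nonparametric identification in index models of link formation. {\it J. Econometrics} 215, 399--413.
\item Giles, M. B. (2008). Multilevel Monte Carlo path simulation. {\it Oper. Res.} 56, 607--617.
\item Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity. {\it Econometrica} 85, 1033--1063.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\it J. Amer. Statist. Assoc.} 58, 13--30.
\item Holzmann, H. and Meister, A. (2024). Multivariate root-$n$-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.
\item Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. {\it J. Econometrics} 97, 145--177.
\item Lewbel, A. and Schennach, S. M. (2007). A simple ordered data estimator for inverse density weighted expectations. {\it J. Econometrics} 136, 189--211.
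\item Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\item Qu, L., Chen, L., Yan, T. and Chen, Y. (2024). Inference in semiparametric formation models for directed networks. arXiv:2405.19637.
\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. {\it IMS Collections} 2, 335--421.
\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. {\it Electron. J. Stat.} 3, 1305--1321.
\item Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. {\it Ann. Statist.} 48, 3589--3618.
\item Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. {\it Soviet Math. Dokl.} 4, 240--243.
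\item Song, H., Qu, L., Yan, T. and Chen, Y. (2026). Semiparametric analysis for paired comparisons with covariates. arXiv:2603.29333.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. {\it Found. Comput. Math.} 12, 389--434.
\item Yan, T., Jiang, B., Fienberg, S. E. and Leng, C. (2019). Statistical inference in a directed network model with covariates. {\it J. Amer. Statist. Assoc.} 114, 857--868.
\item Zeleneev, A. (2026). Identification and estimation of network models with nonparametric unobserved heterogeneity. arXiv:2602.06885.
\end{description}}

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

Section A analyzes the multiscale estimator. Section B proves the Gaussian approximations, and Section C proves the lower bounds.

We write $a\prec b$, or $a=\Op(b)$, if $|a|\le C(\Lambda\log n)^Cb$ for large $n$, with $C$ depending only on $p,s,d,\delta$. For random quantities the bound is to hold \emph{with high probability}. This means outside an event of probability $O(n^{-\kappa})$ for any fixed $\kappa$, on which $C$ may also depend. Such bounds survive unions over polynomially many indices. Note that $JT\prec1$, that $\Lambda^{-1}\le|\cX|\le\Lambda$, and that $\Op(n^{-c})=o(1)$ for every $c>0$. Put $q=1-1/(2\Lambda^2)$, so that $q^T\le n^{-2}$. Integrals and norms of functions are over $\cX$ unless stated otherwise.

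\section{Analysis of the multiscale estimator}

Throughout this section (A1)--(A3) hold and $\varrho>1/4$. Put $\Delta_\ell=M^7(2^\ell/N)^\varrho$ for $0\le\ell\le J$. Since $\delta\le1/60$, we have $\Delta_J\prec M^7n^{-1/6}\prec M^{-3}$. Also $2^{-J}\le\Delta_0$, and $h_J\le1$ for large $n$.

\subsection{The design}

\begin{lemma}\label{lem:design}
The following hold with high probability.

(a) Each line has $\Op(n/M)$ dyads outside $\cR$ and at most $n/M$ dyads in any fold. Each fold has at least $N/(4M)$ retained dyads. If $\cC$ has a nonempty core, each line has $\Op(n_\cC M^{-8})$ dyads with $Z_e\in\cC$.

(b) For all $e,\cF,\tau,\cC,S$ as in Step 2, with $\bar f_{e\tau}=\sum_{k\in S}a_{ek}f_k$,
\[
\max_{k\in S}|a_{ek}|+\sum_{k\in S}a_{ek}^2\prec\frac{M^2}{n_\cC},\qquad \sum_{k\in S}|a_{ek}|\le4M,\qquad\|\bar f_{e\tau}-f_e\|_\infty\prec\Delta_\ell .
\]

(c) The sum of $a_{ek}^2$ over $k\in S$ and over the retained $e$ of any one fold with $Z_e\in\cC$ is at most $C\ell^2t^2$.
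\end{lemma}

\begin{proof}
Let $k_0$ be the dimension of $\phi_e$. Deleting a violator multiplies the determinant of the regularized Gram matrix by at most $1-M/n_\cC$. This determinant stays between $N^{-2k_0}$ and $(2k_0N)^{k_0}$, so at most $Cn_\cC\log n/M$ dyads are deleted from $\cC$. The cubes with $n_\cC<2^\ell M^8$ together hold at most $\Lambda h_\ell^{-d}2^\ell M^8=\Lambda N/M$ dyads. Hence $N-|\cR|\prec N/M$.

The law of $Z$ is invariant under permutations of the dyads, and the construction of $\cR$ is equivariant. Given the unordered values of the $Z_e$, the number of dyads of a line outside $\cR$, or in $\cC$, is therefore hypergeometric. Bernstein's inequality applies to such counts (Hoeffding, 1963), and bounds each by twice its mean plus $C\log n$. The fold counts are binomial given $Z$. Since $\min(n,n_\cC)\ge M^8$, part (a) follows.

Now condition on $Z$. Let $\Gamma=\sum_{k\in\text{core}}\phi_k\phi_k^\top+N^{-2}I$ and $l_k=\phi_k^\top\Gamma^{-1}\phi_k$. On the core, $l_k\le M/n_\cC\le M^{-7}$ and $\sum l_k\le k_0$. We use the matrix Bernstein inequality (Tropp, 2012). For independent centered symmetric $k_0\times k_0$ matrices $B_k$ with $\|B_k\|\le B$ and $\|\sum\E B_k^2\|\le v$, it states that
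\[
\Pp\Big(\Big\|\sum B_k\Big\|\ge x\Big)\le2k_0\exp\{-x^2/(2v+2Bx/3)\}.
\]
Apply it to $B_k=\{\I(k\in S)-\varpi_\tau\}\Gamma^{-1/2}\phi_k\phi_k^\top\Gamma^{-1/2}$, with $B=M^{-7}$, $v=\varpi_\tau M^{-7}$ and $x=\varpi_\tau/2$. Since $1/\varpi_\tau\le9M\ell^2t^2\prec M$, with high probability
\[
\widehat\Gamma:=\sum_{k\in S}\phi_k\phi_k^\top+\varpi_\tau N^{-2}I\succeq\varpi_\tau\Gamma/2 .
\]
It follows that $|a_{ek}|\le2M/(\varpi_\tau n_\cC)$ and $\sum_ka_{ek}^2\le\phi_e^\top\widehat\Gamma^{-1}\phi_e\le2l_e/\varpi_\tau$. By the scalar Bernstein inequality, $|S|\le2\varpi_\tau n_\cC$, and the sum of $l_e$ over the core dyads of any fold is at most $k_0/M$. This proves (c) and the first two bounds in (b).

Finally, $\phi_e-\sum_ka_{ek}\phi_k=\varpi_\tau N^{-2}\widehat\Gamma^{-1}\phi_e$ has squared norm at most $\varpi_\tau N^{-2}\phi_e^\top\widehat\Gamma^{-1}\phi_e\le2N^{-2}$. Taylor expansion at $z_\cC$ gives $f_k(x)=\zeta(x)^\top\phi_k+O(\Lambda h_\ell^s)$ with $\|\zeta(x)\|_2\le C\Lambda$. Thus $\|\bar f_{e\tau}-f_e\|_\infty\prec Mh_\ell^s+N^{-1}$. The last bound in (b) follows from $h_\ell^s\le(2^\ell M^9/N)^\varrho\le M^6(2^\ell/N)^\varrho$.
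\end{proof}

\begin{lemma}\label{lem:ls}
(a) For every $y\in\R^N$, $\|V^{-1}U^\top y\|_\infty\le C\lin y$.

(b) With high probability the regression on $(U,Z)$ over $\cR$ has full rank, and
\[
Nc_e=\Sigma_Z^{-1}(Z_e-\E Z_e)+\Op(M^{-1}),\qquad N\sum_{e\in\cR}c_ec_e^\top=\Sigma_Z^{-1}+\Op(M^{-1}).
\]
For every $y$ that vanishes outside $\cR$, its coefficients $\theta(y)$ and $\eta(y)=\sum c_ey_e$ then satisfy
\[
\|\theta(y)-V^{-1}U^\top y\|_\infty\prec\lin y/M+\|\eta(y)\|_2 .
\]
\end{lemma}

\begin{proof}
Let $r_i$ and $r_i'$ be the sums of $y$ over the dyads sent and received by $i$. The normal equation for $\beta_n$ is implied by the others. Subtracting the equations of node $n$ from those of node $i$ gives
\[
(n-1)(\alpha_i-\alpha_n)-\beta_i=r_i-r_n,\qquad(n-1)\beta_i-(\alpha_i-\alpha_n)=r_i'-r_n' .
\]
So $|\alpha_i-\alpha_n|$ and $|\beta_i|$ are at most $2n\lin y/(n-2)$. Together with $(n-1)\alpha_n=r_n-\sum_j\beta_j$, this proves (a).

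Next let $y$ vanish outside $\cR$, and let $\theta$ be a least squares coefficient of $y$ on $U$ alone over $\cR$. Then $V\theta=U^\top(y+y')$, where $y'_e=(U\theta)_e\I(e\notin\cR)$. By Lemma \ref{lem:design}(a), $\lin{y'}\prec\|\theta\|_\infty/M$. Part (a) now shows that $\theta$ is unique and that
\begin{equation}\label{lsU}
\|\theta\|_\infty\le C\lin y,\qquad\|\theta-V^{-1}U^\top y\|_\infty\prec\lin y/M .
\end{equation}
Apply this to each coordinate of $(Z_e-\E Z_e)\I(e\in\cR)$, for which $\lin\cdot\prec M^{-1}$ by Hoeffding's inequality and Lemma \ref{lem:design}(a). Constants lie in the span of $U$. Hence the residuals of $Z$ on $U$ over $\cR$ are $\widetilde Z_e=Z_e-\E Z_e+\Op(M^{-1})$, and $N^{-1}\sum_\cR\widetilde Z_e\widetilde Z_e^\top=\Sigma_Z+\Op(M^{-1})$. Since $c_e=(\sum_\cR\widetilde Z_k\widetilde Z_k^\top)^{-1}\widetilde Z_e$, the two expansions follow. The last claim is \eqref{lsU} and part (a), applied to $y-Z\eta(y)$ on $\cR$.
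\end{proof}

A design is called \emph{good} if the conclusions of these two lemmas hold.

\subsection{The weights and the working curves}

We first study a deterministic version of \eqref{recursion}.

\begin{lemma}\label{lem:det}
Let $\Lambda^{-1}\le f\le\Lambda$, and let $\kappa_1,\dots,\kappa_J\ge q^T$ have sum $\bar\kappa\le1/6$. Starting from $w=0$, perform the updates
\[
w\leftarrow w+\gamma\{1-P_\ell(wf)+r\}
\]
in the order of \eqref{recursion}. Suppose that at each step $r=P_\ell r$, and that $\|r\|_\infty\le\kappa_\ell$ whenever the current iterate has $\|w\|_\infty\le2\Lambda$. Then all iterates are bounded by $2\Lambda$ and lie within $12\Lambda\bar\kappa$ of the iterates obtained with $r=0$. The final iterate satisfies
\[
\|w-1/P_Jf\|_\infty\le6\Lambda\bar\kappa,\qquad\|P_\ell(1-wf)\|_\infty\le6\Lambda^2\sum_{k\le\ell}\kappa_k\quad(\ell\in[J]).
\]
\end{lemma}

\begin{proof}
We argue by induction over the steps, assuming that the bound on $r$ has applied so far. Put $\rho_\ell=P_\ell(1-wf)$. A step of level $\ell$ changes $w$ by a function that is constant on level-$\ell$ bins. Therefore
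\[
\rho_\ell\leftarrow(1-\gamma P_\ell f)\rho_\ell-(\gamma P_\ell f)r,\qquad 0\le1-\gamma P_\ell f\le q .
\]
After $j$ steps of this level, $\rho_\ell$ is within $\kappa_\ell$ of $(1-\gamma P_\ell f)^j\rho_\ell^{\rm start}$. Also $w-w^{\rm start}=(\rho_\ell^{\rm start}-\rho_\ell)/P_\ell f$.

At level $J$ we have $\rho_J^{\rm start}=1$. The iterates of this level are thus bounded by $\Lambda(1+\kappa_J)$ and lie within $\Lambda\kappa_J$ of the unperturbed ones. At its end, $\|\rho_J\|_\infty\le2\kappa_J$ and $\|w-1/P_Jf\|_\infty\le2\Lambda\kappa_J$.

At a level $\ell<J$, the identity $\rho_\ell=P_\ell\rho_{\ell+1}$ gives $\|\rho_\ell^{\rm start}\|_\infty\le2\kappa_{\ell+1}\le1$. The level therefore ends with $\|\rho_\ell\|_\infty\le2\kappa_\ell$. Throughout it, $\|w-w^{\rm start}\|_\infty\le\Lambda(4\kappa_{\ell+1}+\kappa_\ell)$.

Summing, every iterate after level $J$ is within $6\Lambda\bar\kappa\le\Lambda$ of $1/P_Jf$. This closes the induction. It also gives the comparison, because the same bound holds for $r=0$. After level $\ell$ ends, $\rho_\ell$ changes by at most $\Lambda^2\sum_{k<\ell}(4\kappa_{k+1}+\kappa_k)$, which proves the last claim.
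\end{proof}

Let $w_{e\tau}$ be the iterate of \eqref{recursion} just before step $\tau$. Let $w^0_{e\tau}$ be the same iterate when every $\widehat f_{e\tau}$ is replaced by $f_e$. Let $\mathcal G$ be the class of differences of two nondecreasing functions from $\cX$ to $[0,1]$. For a function $g$ of total variation $\mathrm{TV}(g)$, we have $\|g-P_\ell g\|_1\le2^{-\ell}|\cX|\,\mathrm{TV}(g)$. Since $P_J(w_e^*f_e)=1$, this implies
\begin{equation}\label{oraclebias}
\int(w_e^*f_e-1)g\prec2^{-J}\,\mathrm{TV}(g).
\end{equation}

\begin{lemma}\label{lem:weights}
Fix a good design, a fold $\cF$ and $e\in\cR$, and put $\bar w_e=\E(\widehat w_e^\cF|\cD)$. Then
\[
\sup_{g\in\mathcal G}\Big|\int(\bar w_ef_e-1)g\Big|\prec\Delta_0,\qquad
\max_\tau\|w_{e\tau}-w_{e\tau}^0\|_\infty+\|\widehat w_e^\cF-w_e^*\|_\infty\prec M^{-3}.
\]
\end{lemma}

\begin{proof}
Given $\cD$, the measure $\widehat f_{e\tau}$ is independent of $w_{e\tau}$ and has mean density $\bar f_{e\tau}$. The mean iterates therefore follow the recursion of Lemma \ref{lem:det} exactly, with $r=P_\ell\{w(f_e-\bar f_{e\tau})\}$ and $\kappa_\ell\prec\Delta_\ell$. So $\rho=1-\bar w_ef_e$ satisfies $\|\rho\|_\infty\prec1$ and $\|P_\ell\rho\|_\infty\prec\Delta_\ell$. For $g\in\mathcal G$,
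\begin{align*}
\int\rho g&=\int(P_1\rho)P_1g+\sum_{\ell=2}^J\int(P_\ell\rho)(P_\ell g-P_{\ell-1}g)+\int\rho\,(g-P_Jg)\\
&\prec\sum_{\ell=1}^J2^{-\ell}\Delta_\ell+2^{-J}\prec\Delta_0,
\end{align*}
because $\varrho<1$.

For the random iterates, $r$ has the additional term $P_\ell\{w(\bar f_{e\tau}-\widehat f_{e\tau})\}$. Condition on the earlier steps and suppose that $\|w\|_\infty\le2\Lambda$. On each bin this term is a sum of independent centered variables. Their bound and their total variance are both $\Op(2^\ell M^2/n_\cC)=\Op(M^{-6})$, by Lemma \ref{lem:design}(b). Bernstein's inequality and a union bound over bins and steps let us apply Lemma \ref{lem:det} with $\kappa_\ell\prec M^{-3}$.
\end{proof}

\begin{lemma}\label{lem:curve}
For either working curve, $\max_{e\in\cR}\|\widehat G_e-G_e^*\|_\infty\prec M^{-1}$. For the fitted curve with all $F_e$ equal, $\|g_e^*\|_2^2\le M^{-1}$.
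\end{lemma}

\begin{proof}
Only the fitted curve needs an argument. Fix $\cF$ and put $y_e^*=w_e^*(X_e)\{A_e-\I(X_e>0)\}$. By Lemma \ref{lem:weights}, $y_e-y_e^*\prec M^{-3}$. Given $Z$, the variables $3M\I(e\in\cF)y_e^*$ are independent and $\Op(M)$. Their means are $\mu_e+\Op(2^{-J})$, by \eqref{lewbel} and \eqref{oraclebias}.

Let $y'_e=\{3M\I(e\in\cF)y_e-\mu_e\}\I(e\in\cR)$. Hoeffding's inequality and the fold counts of Lemma \ref{lem:design}(a) give
\[
\lin{y'}+\|\eta(y')\|_2\prec M^{-3}+Mn^{-1/2}+2^{-J}\prec M^{-3}.
\]
Hence $\widetilde\mu_e-\mu_e\prec M^{-3}$ by Lemma \ref{lem:ls}.

The kernel $K$ is bounded by $M$ and is $M^2$-Lipschitz. Replacing $(y_k,\widetilde\mu_k)$ by $(y_k^*,\mu_k)$ therefore changes $\widehat H$ by $\Op(M^{-1})$, uniformly. The new summands are independent given $\cD$. Since $p_k(x)=\I(x>0)$ almost everywhere outside $\cX$, \eqref{oraclebias} shows that their means are $(F_k*K)(u)+\Op(M2^{-J})$. For $|u|>2\Lambda+1$, both the summands and $F_k*K$ equal $\I(u>0)$. Hoeffding's inequality on a grid of mesh $1/n$, with the Lipschitz bound, gives $\sup_u|\widehat H(u)-H^*(u)|\prec M^{-1}$.

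The function $H^*$ is nondecreasing, $[0,1]$-valued and $M$-Lipschitz. So the running supremum, the truncation and the shift by $\widetilde\mu_e-\mu_e$ preserve this bound. If all $F_e=F$, then $\|g_e^*\|_2^2\le\int_\R|F-F*K|\le\int_\R|x|K(x)dx\le M^{-1}$.
\end{proof}

By Markov's inequality, Lemma \ref{lem:curve} also holds conditionally on $\cD$, outside a set of designs of negligible probability. We exclude these from the good designs.

\subsection{A linear expansion}

Say that a dyad $k$ \emph{serves} $e\in\cR$ if $k$ belongs to one of the sets $S$ used to compute $\widehat w_e$. For coefficients $\lambda=(\lambda_e)$ supported on $\cR$, put $\bar a_k=\sum_{e\text{ served by }k}|\lambda_ea_{ek}|$.

\begin{lemma}\label{lem:linear}
Fix a good design and $\cD$-measurable coefficients $\lambda$. There are $\cD$-measurable functions $u_k$ with $\int u_kf_k=0$ such that
\begin{equation}\label{expansion}
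\sum_e\lambda_e(\widehat Y_e-\mu_e)=\sum_e\lambda_e\xi_e+\sum_ku_k(X_k)+\Op\big(M^{-1/2}\|\lambda\|_2+\Delta_0\|\lambda\|_1\big).
\end{equation}
The function $u_k$ is linear in $\lambda$ and involves only the coefficients in the batch of $k$. Moreover,
\[
\|u_k\|_\infty\prec\bar a_k,\qquad\sum_k\bar a_k^2\prec\|\lambda\|_2^2,\qquad
\sum_k\int u_k^2f_k\le C\Lambda^C\sum_e\lambda_e^2\big(\|g_e^*\|_2+n^{-1}\big).
\]
\end{lemma}

\begin{proof}
It suffices to treat $\lambda$ supported on one fold and to obtain $M^{-1}$ in place of $M^{-1/2}$. The general case follows by summing over the $3M$ folds and applying the Cauchy--Schwarz inequality, since each dyad serves only one fold. The bound on $\sum\bar a_k^2$ follows from Lemma \ref{lem:design}(c), by the Cauchy--Schwarz inequality within each step and cube.

Put $\widehat g_e=p_e-\widehat G_e\in\mathcal G$. By \eqref{lewbel},
\[
\widehat Y_e-\mu_e=\Big[\widehat w_e(X_e)\{A_e-\widehat G_e(X_e)\}-\int\widehat w_ef_e\widehat g_e\Big]+\int(\widehat w_e-\bar w_e)f_e\widehat g_e+\int(\bar w_ef_e-1)\widehat g_e .
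\]
The third term is $\Op(\Delta_0)$ by Lemma \ref{lem:weights}. Given the other two folds of the batch, the differences between the first terms and the $\xi_e$ are independent and centered. They are $\Op(M^{-1})$ by Lemmas \ref{lem:weights} and \ref{lem:curve}. By Hoeffding's inequality they contribute $\Op(\|\lambda\|_2/M)$.

For the second term, condition on the fold that determines $\widehat G_e$. The linear part of the mean update at step $\tau$ is $w\mapsto w-\gamma P_\ell(w\bar f_{e\tau})$. Its adjoint is $\chi\mapsto\chi-\gamma\bar f_{e\tau}P_\ell\chi$. Let $\chi_{e\tau}$ be obtained from $f_e\widehat g_e$ by applying the adjoints of the steps after $\tau$, beginning with the last step. Solving the linear recursion for $w-\E(w|\cD)$ gives the exact identity
\begin{equation}\label{mart}
\int(\widehat w_e-\bar w_e)f_e\widehat g_e=-\gamma\sum_\tau\sum_{k\in S}a_{ek}\Big\{(w_{e\tau}P_\ell\chi_{e\tau})(X_k)-\int(w_{e\tau}P_\ell\chi_{e\tau})f_k\Big\}.
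\end{equation}

We compare the adjoints with the ideal maps $\chi\mapsto\chi-\gamma f_eP_\ell\chi$. These are applied in order of increasing level, and within a level in order of increasing $t$. Put $\Pi_\ell g=P_\ell(f_eg)/P_\ell f_e$ and $\Pi_0g=0$. Started from $f_eg$ at any step, the ideal maps produce $f_e(g-g^\circ)$. Here $g^\circ$ begins at zero, is constant on the current bins, and evolves by
\begin{equation}\label{adj}
g^\circ\leftarrow(1-\gamma P_\ell f_e)g^\circ+(\gamma P_\ell f_e)\Pi_\ell g .
\end{equation}
Hence $\|g^\circ\|_\infty\le\|g\|_\infty$, and every product of consecutive ideal maps has norm at most $2\Lambda^2$ on $L^\infty$. Each true adjoint differs from the ideal one by an operator of norm $\Op(M^{-3})$, and there are $JT\prec1$ of them. Expanding the products shows that they differ by $\Op(M^{-3})$.

Let $\chi^0_{e\tau}$ be the analogue of $\chi_{e\tau}$ for the ideal maps started from $f_eg_e^*$. By the preceding paragraph and Lemma \ref{lem:curve}, $\|\chi_{e\tau}-\chi^0_{e\tau}\|_\infty\prec M^{-1}$. For $k$ with step label $\tau=(\ell,t)$, define $u_k$ by centering
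\[
-\gamma\sum_{e\text{ served by }k}\lambda_ea_{ek}\,w^0_{e\tau}P_\ell\chi^0_{e\tau}
\]
under $f_k$. Clearly $\|u_k\|_\infty\prec\bar a_k$. Multiply \eqref{mart} by $\lambda_e$, sum over $e$ and subtract $\sum u_k(X_k)$. With the $X_k$ ordered by their steps, the result is a martingale. Stop it before the first step at which some iterate violates the bound of Lemma \ref{lem:weights}; with high probability this never happens. The stopped increments are $\Op(\bar a_k/M)$. Azuma's inequality bounds their sum by $\Op(\|\lambda\|_2/M)$, which proves \eqref{expansion}.

It remains to bound the variance. By Lemma \ref{lem:design}(c) and $\gamma\|w^0_{e\tau}\|_\infty\le1$,
\begin{equation}\label{varu}
\sum_k\int u_k^2f_k\le C\Lambda\sum_e\lambda_e^2\sum_{\ell,t}\ell^2t^2\|P_\ell\chi^0_{e\tau}\|_2^2 .
\end{equation}
Write $g=g_e^*$. By \eqref{adj}, $g^\circ$ is within $2q^T$ of $\Pi_{\ell-1}g$ when level $\ell$ begins. Since $P_\ell\chi^0_{e\tau}=(P_\ell f_e)(\Pi_\ell g-g^\circ)$,
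\[
|P_\ell\chi^0_{e\tau}|\le\Lambda q^{t-1}\big(|\Pi_\ell g-\Pi_{\ell-1}g|+2q^T\big).
\]
The $\Pi_\ell$ are nested orthogonal projections in $L^2(f_e)$. For $\ell\ge2$, on each bin of level $\ell-1$, the difference $|\Pi_\ell g-\Pi_{\ell-1}g|$ is at most the oscillation of $g$ on that bin, and these oscillations sum to at most 2. Therefore
\[
\|\Pi_\ell g-\Pi_{\ell-1}g\|_2^2\le C\Lambda^2\min(2^{-\ell},\|g\|_2^2)\le C\Lambda^22^{-\ell/2}\|g\|_2 .
\]
Substitute this in \eqref{varu}, and use $\sum_tt^2q^{2t-2}\le C\Lambda^6$ and $J^3q^{2T}\le C/n$.
\end{proof}

\section{Proofs of the Gaussian approximations}

\subsection{Proofs for Theorem \ref{th:degree}}

We use three published results in the following forms, for vectors in $\R^m$ with $m\ge3$. Smaller $m$ is handled by repeating coordinates.

\begin{itemize}
\item[(G1)] Suppose that a sum of $N$ independent centered vectors has unit coordinate variances, and that the coordinates of all summands are bounded by $a$. Then its probability of any rectangle differs from that of the centered Gaussian vector with the same covariance by at most $C\{a^2\log^7(mN)\}^{1/6}$ (Chernozhukov et al., 2017, Proposition 2.1).
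\item[(G2)] For a centered Gaussian vector with unit variances, moving each face of a rectangle by at most $a$ changes its probability by at most $Ca\sqrt{\log m}$ (Nazarov's inequality; Chernozhukov et al., 2017, Lemma A.1).
\item[(G3)] Consider two centered Gaussian vectors, one with unit variances, whose covariance entries differ by at most $a$. Their probabilities of any rectangle differ by at most $C\sqrt a\log m$ (Chernozhukov et al., 2022, Proposition 2.1).
\end{itemize}

\begin{lemma}\label{lem:GA}
Suppose that, given $\cD$, the $\xi_e$ are independent and centered, with $|\xi_e|\le2\Lambda$ and variances $\sigma_e^2\ge\Lambda^{-4}$. Suppose also that, for some $c\in(0,1/2]$,
\[
\sqrt n\,\|\widehat\theta-\theta_0-V^{-1}U^\top\xi\|_\infty+\lin{|\widehat\xi^{\,2}-\xi^2|}\prec n^{-c}.
\]
Then \eqref{GA1} and \eqref{GA2} hold under (A4).
\end{lemma}

\begin{proof}
Given $\cD$, rescale the rows so that $L_k\Omega L_k^\top=1$, and put $v_k=UV^{-1}L_k^\top$. Since $V\preceq2nI$,
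\[
\|L_k\|_2^2/(2n)\le L_kV^{-1}L_k^\top=\|v_k\|_2^2\le\Lambda^4 .
\]
Hence $\|L_k\|_1\prec\sqrt n$. Lemma \ref{lem:ls}(a), with a suitable choice of signs, gives $\sum_e|v_{ke}y_e|\prec\sqrt n\,\lin{|y|}$ for every $y$. In particular, $\|v_k\|_\infty\prec n^{-1/2}$. Apply (G1) to $(v_k^\top\xi)_k$. Since $L_k(\widehat\theta-\theta_0)=v_k^\top\xi+\Op(n^{-c})$, (G2) gives \eqref{GA1}. Next,
\[
L_k(\widehat\Omega-\Omega)L_l^\top=\sum_ev_{ke}v_{le}(\widehat\xi_e^{\,2}-\xi_e^2)+\sum_ev_{ke}v_{le}(\xi_e^2-\sigma_e^2).
\]
The first sum is $\Op(n^{-c})$ by the bounds above. The second is $\Op(n^{-1/2})$ by Hoeffding's inequality. Now (G3) gives \eqref{GA2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:degree}]
Since $\Lambda^{-1}\le w_e^*\le\Lambda$, we have $|\xi_e|\le2\Lambda$ and $\sigma_e^2\le\Lambda^2$. By (A2),
\begin{equation}\label{lowervar}
\sigma_e^2\ge\E\{\Var(\xi_e|X_e,\cD)|\cD\}=\int(w_e^*)^2f_e\,p_e(1-p_e)\ge\Lambda^{-4}.
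\end{equation}
Fix a good design and put $y_e=(\widehat Y_e-\mu_e)\I(e\in\cR)$. The choice of $\delta$ gives $\Delta_0\prec n^{-1/2}M^{-1}$.

Apply Lemma \ref{lem:linear} with $\lambda_e=1/n$ on the retained dyads of one line. By Lemma \ref{lem:design}(a) and (b),
\[
\max_k\bar a_k\prec M^{-6}/n,\qquad\sum_k\bar a_k\prec M .
\]
Hence $\sum\bar a_k^2\prec M^{-5}/n$, and Hoeffding's inequality gives $\sum u_k(X_k)\prec(nM^5)^{-1/2}$. The sum of $\xi_e/n$ over the discarded dyads of the line is $\Op\{(nM)^{-1/2}\}$. Thus $\lin{y-\xi}\prec(nM)^{-1/2}$, while $\lin\xi\prec n^{-1/2}$.

Next take $\lambda_e$ to be a coordinate of $c_e$. Then $|\lambda_e|\prec N^{-1}$, so Lemma \ref{lem:linear} and Hoeffding's inequality give $\|\widehat\eta-\eta_0\|_2\prec N^{-1/2}+\Delta_0$. By Lemma \ref{lem:ls},
\[
\|\widehat\theta-\theta_0-V^{-1}U^\top\xi\|_\infty\prec(nM)^{-1/2}.
\]
In particular, the fitted values are within $\Op(n^{-1/2})$ of the $\mu_e$. Lemmas \ref{lem:weights} and \ref{lem:curve}, with \eqref{oraclebias}, then give $\widehat\xi_e-\xi_e\prec M^{-1}$ on $\cR$. Each line has $\Op(n/M)$ other dyads, so $\lin{|\widehat\xi^{\,2}-\xi^2|}\prec M^{-1}$. Lemma \ref{lem:GA} applies with $c=\delta/2$.
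\end{proof}

\subsection{Proofs for Theorem \ref{th:index}}

Under (A3$'$) the triples $(X_e,Z_e,A_e)$ are independent. Write $t_e=(U\theta_0)_e$. Let $\bar F$ be the average of the distribution functions of the $\varepsilon_e-t_e$, and let $m_0$ be its mean. Let $I_0$ be the smallest closed interval that supports $\bar F$. Condition (A2) and independence give
\begin{equation}\label{I0}
I_0-Z_e^\top\eta_0\subset[B_L,B_U]\quad\text{almost surely}.
\end{equation}
Hence $\Var(Z_e^\top\eta_0)\le\Lambda^2$. It follows that $\|\eta_0\|_2\le\Lambda^{3/2}$ and $I_0\subset[-R,R]$.

\begin{lemma}\label{lem:pilot}
$\|\check\eta-\eta_0\|_2+|\check m-m_0|\prec N^{-1/3}$.
\end{lemma}

\begin{proof}
For a candidate $(G,\eta)$, put $D(x,z)=G(x+z^\top\eta)-\bar F(x+z^\top\eta_0)$. Subtract from each term of \eqref{loss} its value at $(\bar F,\eta_0)$. By \eqref{I0}, $\bar F(x+Z_e^\top\eta_0)=\I(x>0)$ for almost every $x\notin\cX$. The covariates are identically distributed, and the link probabilities average to $\bar F(x+z^\top\eta_0)$. So the average of these differences has expectation
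\[
\mathcal K(G,\eta)=\E D(X_e,Z_e)^2+\E\int_{\R\setminus\cX}D(x,Z_e)^2dx\ \ge\ \Lambda^{-1}\E\int_\R D(x,Z_e)^2dx .
\]
Each difference is $\Op(1)$ and has second moment $\Op(\mathcal K)$. The logarithm of the number of candidates is $\Op(N^{1/3})$. By Bernstein's inequality, the average is within $\mathcal K/2+\Op(N^{-2/3})$ of $\mathcal K$, simultaneously for all candidates.

Equal masses at $\lceil N^{1/3}\rceil$ quantiles of $\bar F$ approximate $\bar F$ uniformly within $N^{-1/3}$. Rounding these points and $\eta_0$ to the grids changes $G(\cdot+z^\top\eta)$ by $\Op(N^{-1})$ in $L^1(\R)$. Some candidate therefore has $\mathcal K\prec N^{-2/3}$, and so $\mathcal K(\check G,\check\eta)\prec N^{-2/3}$.

For the minimizer, $D(\cdot,z)$ vanishes outside $[-2R,2R]$ and has integral $z^\top(\check\eta-\eta_0)-(\check m-m_0)$. By the Cauchy--Schwarz inequality, the square of this expression has mean $\Op(N^{-2/3})$ under the law of $Z_e$. The claim follows from $\Sigma_Z\succeq\Lambda^{-1}I_p$ and the boundedness of $Z_e$.
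\end{proof}

\begin{proof}[Proof of Theorem \ref{th:index}]
Let $f_\eta\le\Lambda$ be the density of $W_e(\eta)$, and let $\bar f_\eta$ be its average over each histogram bin. Define
\[
Y_e(\eta,m)=\frac{A_e-\I\{W_e(\eta)>m\}}{\max\{\bar f_\eta(W_e(\eta)),\Lambda^{-1}\}}-m,\qquad\xi_e=Y_e(\eta_0,m_0)-\E Y_e(\eta_0,m_0).
\]
The $\xi_e$ are independent and bounded by $2\Lambda$. As in \eqref{lowervar}, their variances $\sigma_e^2$ lie in $[\Lambda^{-4},\Lambda^2]$.

The pair $(\check\eta,\check m)$ takes values in a deterministic set of polynomial size. By Bernstein's inequality over this set and the bins, $\|\check f-\bar f_{\check\eta}\|_\infty\prec(Nb_n)^{-1/2}\le b_n$. Thus $\check Y_e=Y_e(\check\eta,\check m)+\Op(b_n)$.

Fix a nonrandom $(\eta,m)$ within $\Op(N^{-1/3})$ of $(\eta_0,m_0)$. We claim that
\begin{equation}\label{twomoments}
\E Y_e(\eta,m)=t_e+\Op(b_n),\qquad\E\{Y_e(\eta,m)-Y_e(\eta_0,m_0)\}^2\prec N^{-1/30}.
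\end{equation}
For the first claim, replace $A_e$ by $\I\{W_e(\eta)>\varepsilon_e-t_e\}$ and $m$ by $m_0$. Since $f\le\Lambda$, the mean changes by $\Op(N^{-1/3})$. It becomes
\[
\int_\R\frac{f_\eta}{\max(\bar f_\eta,\Lambda^{-1})}\,g-m_0,\qquad g(u)=\Pp(\varepsilon_e-t_e<u)-\I(u>m_0).
\]
The function $g$ vanishes outside $I_0$, has variation at most 2 and has integral $m_0+t_e$. The ratio is at most $\Lambda^2$. Consider a bin inside $I_0$ at distance at least $b_n$ from its ends. There \eqref{I0} gives $f_\eta\ge\Lambda^{-1}$, because $|Z_e^\top(\eta-\eta_0)|<b_n$ for large $n$. On such a bin the ratio has average one. Only a bounded number of other bins meet $I_0$, and the first claim follows.

For the second claim, $W_e(\eta)$ and $W_e(\eta_0)$ lie in the same bin and give the same numerator, except with probability $\Op(N^{-1/3}/b_n)=\Op(N^{-1/30})$. Also $\|\bar f_\eta-\bar f_{\eta_0}\|_\infty\prec N^{-1/30}$. This proves \eqref{twomoments}.

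Apply Bernstein's inequality on each line, for every such grid pair $(\eta,m)$. By Lemma \ref{lem:pilot} and \eqref{twomoments},
\[
\lin{\check Y-U\theta_0-\xi}\prec b_n+n^{-1/2}N^{-1/60}\prec n^{-1/2-1/30},\qquad\lin{|\check Y-U\theta_0-\xi|}\prec n^{-1/30}.
\]
Lemma \ref{lem:ls}(a) gives $\sqrt n\|\check\theta-\theta_0-V^{-1}U^\top\xi\|_\infty\prec n^{-1/30}$ and $\|\check\theta-\theta_0\|_\infty\prec n^{-1/2}$. All residuals are $\Op(1)$, so $\lin{|\check\xi^2-\xi^2|}\prec n^{-1/30}$. Lemma \ref{lem:GA}, with trivial $\cD$, completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:eta}}

\begin{proof}
Now $\Delta_0\prec N^{-1/2}M^{-1}$. The remainder in \eqref{expansion} is therefore $\Op(M^{-1/2}\|\lambda\|_2)$, and Hoeffding's inequality gives
\begin{equation}\label{anylambda}
\sum_e\lambda_e(\widehat Y_e-\mu_e)\prec\|\lambda\|_2
\end{equation}
for each $\cD$-measurable $\lambda$ supported on $\cR$. Fix a good design and set $c_e=0$ outside $\cR$. Applying Lemma \ref{lem:linear} to each coordinate of $c_e$ gives
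\[
\widehat\eta-\eta_0=\sum_k\zeta_k+\Op\{(NM)^{-1/2}\},\qquad\zeta_k=c_k\xi_k+u_k(X_k)\in\R^p .
\]
Given $\cD$, the $\zeta_k$ are independent and centered. Let $\Omega_\eta$ be the sum of their covariance matrices.

By Lemma \ref{lem:ls}, $\|c_e\|_2\le C\Lambda^2/N$. The variance bound of Lemma \ref{lem:linear} then gives $N\Omega_\eta\preceq C\Lambda^CI_p$. Conditioning on $X_k$ removes $u_k$, so \eqref{lowervar} gives
\[
\Omega_\eta\succeq\Lambda^{-4}\sum_ec_ec_e^\top\succeq(C\Lambda^6N)^{-1}I_p .
\]
By Lemma \ref{lem:design}(b), $\|\zeta_k\|_2\prec M^2/N$. The Lindeberg condition holds, which proves the first limit.

Let $S_b$ be the sum of the $\zeta_k$ in batch $b$. These sums are independent given $\cD$. Each batch has at most $CN/M$ dyads, so $\E(\|S_b\|_2^2|\cD)\prec(NM)^{-1}$. Therefore
\[
\sum_b\E(\|S_b\|_2^4|\cD)\prec M(NM)^{-2}+N(M^2/N)^4\prec N^{-2}M^{-1}.
\]
By Chebyshev's inequality, $\sum_bS_bS_b^\top=\Omega_\eta+o_p(N^{-1}M^{-1/4})$.

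It remains to compare $\widehat S_b$ with $S_b$. Let $c$ be one coordinate of $(c_e)$, and let $c^b$ be its restriction to batch $b$. Let $\mathsf H$ be the orthogonal projection on the span of $(U,Z)$ over $\cR$. The corresponding coordinate of $\widehat S_b$ is
\[
(c^b)^\top(\widehat Y-\mu)-(\mathsf Hc^b)^\top(\widehat Y-\mu).
\]
By Lemma \ref{lem:linear} and \eqref{anylambda}, it differs from that of $S_b$ by $\Op(M^{-1/2}\|c^b\|_2+\|\mathsf Hc^b\|_2)$. Both $\mathsf H$ and $c$ depend only on $Z$, and $\operatorname{tr}\mathsf H=2n-1+p$. Averaging over the batch labels gives
\[
\E\Big(\sum_b\|\mathsf Hc^b\|_2^2\,\Big|\,Z\Big)\le\|c\|_2^2/M+\|c\|_\infty^2\operatorname{tr}\mathsf H\prec(NM)^{-1}.
\]
Thus $\sum_b\|\widehat S_b-S_b\|_2^2=o_p(N^{-1}M^{-2/3})$. The Cauchy--Schwarz inequality gives $\widehat\Omega_\eta=\Omega_\eta+o_p(N^{-1}M^{-1/4})$. The second limit follows from the lower bound on $\Omega_\eta$.
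\end{proof}

\subsection{Proofs of Proposition \ref{pr:var} and Corollary \ref{cor}}

\begin{proof}[Proof of Proposition \ref{pr:var}]
The function $m_e=p_e(1-p_e)+(g_e^*)^2$ is nonnegative and has variation at most $C$. By \eqref{xi},
\[
\sigma_e^2=\int(w_e^*)^2f_em_e-\Big(\int w_e^*f_eg_e^*\Big)^2 .
\]
Jensen's inequality on each bin gives $\int(w_e^*)^2f_eP_Jm_e=\int P_Jm_e/P_Jf_e\le\int P_Jm_e/f_e$. Since $\|m_e-P_Jm_e\|_1\prec2^{-J}$, this and \eqref{oraclebias} yield
\[
\sigma_e^2\le\int m_e/f_e-\Big(\int g_e^*\Big)^2+\Op(2^{-J}).
\]
For the step curve, the first two terms equal $\Var(Y_e|Z)$. In case (ii), Lemma \ref{lem:curve} bounds them by $\int p_e(1-p_e)/f_e+\Lambda/M=\E(Q_e^2|Z)+\Lambda/M$. In that case Lemma \ref{lem:linear} also shows that $\sum u_k(X_k)$ has covariance $\Op(N^{-1}M^{-1/2})$. Hence $N\Omega_\eta=N\sum_e\sigma_e^2c_ec_e^\top+\Op(M^{-1/4})$, and Lemma \ref{lem:ls}(b) finishes the proof.
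\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Normalize the rows as in the proof of Lemma \ref{lem:GA}. That proof shows that $\max_k|\widehat s_k-1|\prec n^{-c}$. The maxima of $|L_k(\widehat\theta-\theta_0)|$ and of $|L_k\widehat\Xi|$ are $O_p(\sqrt{\log n})$, so studentization changes them by $o_p(1/\log n)$. By (G2), \eqref{GA1} and \eqref{GA2}, the conditional distribution functions of both studentized maxima are uniformly within $o_p(1)$ of that of $\max_k|L_k\Xi|$. The latter is continuous and $\cD$-measurable. For each small $a>0$, with probability tending to one, $\widehat c_\nu$ thus lies between its $(1-\nu-a)$- and $(1-\nu+a)$-quantiles. Let $a\to0$.
\end{proof}

\section{Proof of Theorem \ref{th:lower}}

\begin{proof}
Choose a smooth function $\psi$ supported in $(-1,1)^d$ with $\sum_{j\in\mathbb Z^d}\psi(z-j)^2=1$ for all $z$. One is obtained by dividing a bump that is positive on $[-1/2,1/2]^d$ by the square root of the sum of its squared translates. For $h\in(0,1]$ and independent uniform signs $\omega_j$, put
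\[
S_\omega(z)=\sum_j\omega_j\psi(z/h-j).
\]
Then $|S_\omega|\le2^{d/2}$, $\E S_\omega(z)=0$ and $\E S_\omega(z)^2=1$ for every $z$.

Let $c_0>0$ be small and put $a=c_0h^s$. For the first bound, let $\mathcal E_0$ be the set of dyads with sender 1, and put $t_e=c_0\I(e\in\mathcal E_0)$. For the second, let $\mathcal E_0$ contain all dyads, and put $t_e=c_0Z_{e1}$. On $[-1,1]$ define
\[
f_\omega(x|z)=\frac{1+aS_\omega(z)x}2,\qquad p_{e,\omega}^\pm(x)=\frac{1+x}2\pm t_e\{ax-S_\omega(Z_e)\}x(1-x^2).
\]

\emph{Membership in the class.} For small $c_0$, we have $f_\omega\in[1/4,3/4]$, and its H\"older norm in $z$ is at most $1/2+Cah^{-s}\le1$. The function $p^\pm_{e,\omega}$ rises from 0 to 1 with derivative in $[1/4,3/4]$. In particular,
\begin{equation}\label{plower}
p^\pm_{e,\omega}(1-p^\pm_{e,\omega})\ge(1-x^2)/16,
\end{equation}
and the right side has integral $1/12$. Moreover,
\[
\int_{-1}^1\{p^\pm_{e,\omega}(x)-\I(x>0)\}\,dx=\pm\tfrac4{15}at_e=:\mu_e .
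\]
Let $\varepsilon_e-\mu_e$ have distribution function $p^\pm_{e,\omega}$ given $Z$. Then $\varepsilon_e$ has conditional mean zero, and the resulting law belongs to $\mathcal P_n(s)$. Its only nonzero parameter is $\alpha_{01}$ in the first case and $\eta_{01}$ in the second. This parameter equals $\pm4c_0a/15$ for every $\omega$. Let $\Pp_+$ and $\Pp_-$ be the two mixtures over $\omega$.

\emph{Factorization.} Condition on $Z$, and join two dyads when their covariates are within $2h$ in the maximum norm. Different components involve disjoint sets of signs, so both mixtures are products over the components. The squared Hellinger distance is subadditive over products, and we bound it for each component.

A component disjoint from $\mathcal E_0$ has the same law under both mixtures. So does a single dyad, because
\[
\E_\omega\big[\{1+aS_\omega(z)x\}\{ax-S_\omega(z)\}\big]=ax-ax=0 .
\]
For any other component, couple $\omega$ under $\Pp_+$ with $-\omega$ under $\Pp_-$. We have
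\[
|f_\omega-f_{-\omega}|\le Ca,\qquad p^+_{e,\omega}(x)-p^-_{e,-\omega}(x)=2at_ex^2(1-x^2).
\]
By \eqref{plower}, the squared Hellinger distance between the two laws of $(X_e,A_e)$ is at most $Ca^2$. Joint convexity and subadditivity bound the contribution of a component with $m\ge2$ dyads by $Cma^2\le2C(m-1)a^2$.

\emph{Counting.} Let $m(e)$ be the size of the component of $e$. The expected number of self-avoiding paths with $r$ edges starting at $e$ is at most $\{N(4h)^d\}^r$. If $N(4h)^d\le1/2$, it follows that $\E\{m(e)-1\}\le2N(4h)^d$. The law of $Z$ is the same under both mixtures. Their squared Hellinger distance is therefore at most
\[
Ca^2\sum_{e\in\mathcal E_0}\E\{m(e)-1\}\le Cc_0^2\,|\mathcal E_0|\,Nh^{2s+d},
\]
with $C$ independent of $c_0$.

Take $h=(|\mathcal E_0|N)^{-1/(2s+d)}$. Then $Nh^d\to0$ if $|\mathcal E_0|=n-1$ and $s<d/4$, and also if $|\mathcal E_0|=N$ and $s<d/2$. For small $c_0$ the total variation distance between $\Pp_+$ and $\Pp_-$ is at most $1/2$. Every test between them then errs with probability at least $1/4$ under one of the two. Applying this to the sign of an estimator shows that, under some law in the class, its error is at least $4c_0a/15$ with probability at least $1/4$. Finally, $a$ is of order $n^{-3s/(2s+d)}$ in the first case and $n^{-4s/(2s+d)}$ in the second.
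\end{proof}

\end{document}
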